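# Limit law of the local linear estimate of the conditional hazard function in any number of directions, for log-concave functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local linear estimator of the conditional hazard function of a scalar response given a functional covariate. The observations are independent, the conditional densities are bounded and continuous, and the kernel is bounded away from zero on its support. Let $N$ be the expected number of curves in the smoothing window, and $h_T$ the bandwidth for the response.

Suppose that the law of the locating function in the window is at most a constant times a log-concave law. This covers every Gaussian covariate with a semi-norm window and a linear locating function. We prove a Berry–Esseen bound for the centred and standardized error, of order $(Nh_T)^{-1/2}$ plus the probability that the fit does not exist. The constant depends neither on the number of fitted directions, which may be close to $N$ or infinite, nor on a possible ridge penalty. If the fit exists with probability tending to one, then $Nh_T\to\infty$ is necessary and sufficient for asymptotic normality.

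For unpenalized fits with at most a small multiple of $N$ directions, a sixth-moment condition can replace log-concavity. This yields the one-direction limit law of Bouanani, Guendouzi and Chemikh, and its converse. In their setting the order of our bound is attained.

*AMS Subject Classification:* 62G05, 62G20, 62R10, 60F05.

*Key words and phrases:* functional data, local linear estimation, conditional hazard function, Berry–Esseen bound, log-concave measure.

## 1. INTRODUCTION

Nonparametric methods for curve-valued covariates average the responses whose curves fall in a small ball around the curve of interest; see Ferraty and Vieu [13]. Such a ball contains few observations, while the covariate varies in infinitely many directions.

For the conditional hazard function, the kernel estimator was studied by Ferraty et al. [12], and its asymptotic normality is due to Quintela-del-Río [21]. Attouch and Belabed [1] treated nearest neighbour bandwidths. For local constant regression, Schafgans and Zinde-Walsh [23] recently obtained normal limits for very general laws of the covariate.

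Functional local linear smoothing goes back to Baíllo and Grané [2], Barrientos-Marin et al. [4] and Berlinet et al. [7]. They use, respectively, finitely many directions, a single direction, and a regularized fit in a Hilbert space. Ferraty and Nagy [11] bounded the bias and variance in regression when the number of directions grows but stays negligible relative to the local sample size.

The one-direction hazard estimator was studied by Massim and Mechab [18] and Merouan et al. [19]. Its asymptotic normality is the main theorem of Bouanani, Guendouzi and Chemikh [9], which builds on Zhou and Lin [25]. Goutal et al. [14] treated mixing data, and Benkhaled et al. [5] the conditional density under censoring. To our knowledge, this work gives neither a rate of normal approximation nor a necessary condition.

The theorem of [9] requires the scalar locating function to be comparable to the distance, and to be almost centred in the window. A linear functional cannot be comparable to a norm in dimension two or more, so the most natural functional examples are excluded. The present paper improves that theorem as follows.

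- **Theorem 1** gives a Berry–Esseen bound and a necessary and sufficient condition for normality. For log-concave designs it holds in any number of directions and with any ridge penalty. It needs no condition on small ball ratios, symmetry or eigenvalues.
- **Theorem 2** concerns unpenalized fits with few directions relative to the local sample size. Under explicit side conditions, it gives the limit law with deterministic norming and shows that the rate is exact. Corollary 1 specializes it to the setting of [9].
- **Theorem 3** bounds the coverage error of a computable confidence interval.

It has been known since Huber [15] that normality of a least squares contrast depends on its weights being spread out. Lei et al. [16] study this question when the dimension is a fixed fraction of the sample size. For related delocalization results on matrices with essentially independent entries, see Rudelson and Vershynin [22]. Our main new tool is Lemma 1: for log-concave rows, the weights are spread out uniformly over all dimensions, means, covariances and penalties.

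Section 2 defines the estimator and Section 3 lists the hypotheses. The main results are in Section 4, confidence intervals in Section 5, and examples in Section 6. The lemmas are proved in Section 7.

## 2. MODEL AND ESTIMATOR

Let $(X_i,Y_i)$, $i\le n$, be independent copies of a pair $(X,Y)$ in $\mathfrak F\times\mathbb R$, where $\mathfrak F$ is a semi-metric space. Given $X=u$, the response has distribution function $L^u$, density $g^u$ and hazard $h^u=g^u/(1-L^u)$. We fix $(x,y)$ and write
$$g=g^x(y),\qquad S=1-L^x(y),\qquad h=h^x(y).$$

Let $\rho$ be a real function on $\mathfrak F^2$. Let the locating function $\beta$ map $\mathfrak F^2$ into a separable Hilbert space $\mathcal H$, and let $\lambda\ge0$. The objects $\mathcal H,\beta,\lambda$ are nonrandom and may depend on $n$. For a kernel $K$ and a distribution function $T$, put
$$\beta_i=\beta(X_i,x),\qquad K_i=K(\rho(x,X_i)/h_K),\qquad T_i=T((y-Y_i)/h_T).$$
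The estimator $\widehat L^x(y)$ is the intercept $\alpha$ in the problem
$$\min_{\alpha\in\mathbb R,\ b\in\mathcal H}\ \sum_iK_i\big(T_i-\alpha-\langle b,\beta_i\rangle\big)^2+\lambda\|b\|^2. \tag{1}$$

Only the observations in the window $\mathcal B_n=\{u:|\rho(x,u)|\le h_K\}$ contribute. Let $M$ be their number, and relabel them $1,\dots,M$. Define a symmetric matrix $\Omega$ by
$$t^\top\Omega t=\min_b\Big\{\sum_{i\le M}K_i(t_i-\langle b,\beta_i\rangle)^2+\lambda\|b\|^2\Big\},\qquad t\in\mathbb R^M. \tag{2}$$
The intercept is unique exactly on the event $\mathcal E_n=\{M\ge1,\ \mathbf 1^\top\Omega\mathbf 1>0\}$. On this event it equals $\sum_iw_iT_i$, where
$$w=\Omega\mathbf 1/(\mathbf 1^\top\Omega\mathbf 1).$$
We have $\sum_iw_i=1$, and also $\sum_iw_i\beta_i=0$ when $\lambda=0$.

With $U_i=h_T^{-1}T'((y-Y_i)/h_T)$ and $V_i=1-T_i$, the hazard estimator is
$$\widehat h=\widehat g/\widehat S,\qquad \widehat g=\sum_iw_iU_i,\qquad \widehat S=\sum_iw_iV_i=1-\widehat L^x(y).$$
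For $\mathcal H=\mathbb R$ and $\lambda=0$, this is the estimator of [9].

## 3. HYPOTHESES AND NOTATIONS

Put
$$\phi_x(h_K)=\mathbb P(X\in\mathcal B_n),\qquad N=n\phi_x(h_K),\qquad \pi_n=\mathbb P(\mathcal E_n^c).$$
We write $\mathbb E_*$ for expectation given $X\in\mathcal B_n$, and $\mu_n$ for the corresponding law of $\beta(X,x)$. Conditioning on all the covariates is denoted by $\mathbb P_X$ and $\mathbb E_X$. The Euclidean norm is $|\cdot|$, and $\Phi$ is the standard normal distribution function. A law on $\mathcal H$ is log-concave if all its finite-dimensional linear images are.

**(H1): On the model.** For some $r_0>0$, the densities $g^u$ with $|\rho(x,u)|\le r_0$ are uniformly bounded. As $\rho(x,u)\to0$ and $t\to y$, we have $g^u(t)\to g>0$ and $1-L^u(t)\to S>0$.

**(H2): On the locating function.** For a constant $A>1$, one of the following holds for all large $n$.

- **(a)** $\mu_n\le A\nu_n$ for some log-concave probability measure $\nu_n$. The space $\mathcal H$ and the penalty $\lambda$ are arbitrary.
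- **(b)** $\lambda=0$ and $\mathcal H=\mathbb R^p$ with $1\le p\le c_AN$. The law $\mu_n$ is not carried by an affine hyperplane, and $\|f\|_{L^6(\mu_n)}\le A\|f\|_{L^2(\mu_n)}<\infty$ for all affine $f$.

The constant $c_A>0$ depends only on $A$ and is given in the proof of Lemma 2. Case (a) covers Gaussian processes (Example 1), and case (b) covers the setting of [9] (Corollary 1).

**(H3): On the kernels.** $0<K_*\le K\le1$ on $[-1,1]$, and $K=0$ elsewhere. The distribution function $T$ has a bounded density $T'$. We put $J_j=\int (T')^j$.

**(H4): On the bandwidths.** $h_K\to0$, $h_T\to0$ and $N\to\infty$.

- **Remark 1.** If $\lambda>0$, then $\pi_n\le e^{-N}$. Under (H2)(b), $\pi_n$ is exponentially small in $N$ by Lemma 2. If $\lambda=0$ and $\mu_n$ has a density on $\mathbb R^p$, then $\pi_n=\mathbb P(M\le p)$. This tends to zero as soon as $(N-p)/\sqrt N\to\infty$, so $p/N\to1$ is allowed.
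- **Remark 2.** As printed, the bandwidth hypothesis of [9] includes $n/(h_T\phi_x^2(h_K))\to0$, which cannot hold. In comparisons we keep only its other conditions $h_K,h_T\to0$ and $Nh_T\to\infty$.

## 4. MAIN RESULTS

Let $\xi_i=U_i-hV_i$. Let $\bar U(u),\bar V(u),\bar\xi(u)$ be the means of $U_i,V_i,\xi_i$ given $X_i=u$. On $\mathcal E_n$, define
$$D_n=\sum_iw_i\bar\xi(X_i),\qquad s_n^2=\sum_iw_i^2\operatorname{Var}(\xi_i\mid X_i),\qquad Z_n=\frac{\widehat S(\widehat h-h)-D_n}{s_n}.$$
The product $\widehat S(\widehat h-h)$ is read as $\widehat g-h\widehat S$, and we set $Z_n=0$ off $\mathcal E_n$. Thus $Z_n$ is the error $\widehat h-h$, centred by the bias $D_n/\widehat S$ and divided by $s_n/\widehat S$.

**Theorem 1.** *Assume (H1)–(H4).*

*(i) There is a constant $C$, depending only on $A$, $K_*$, $T$ and $g$, such that for all large $n$*
$$\mathbb E\sup_t\big|\mathbb P_X(Z_n\le t)-\Phi(t)\big|\le\frac{C}{\sqrt{nh_T\phi_x(h_K)}}+\pi_n .$$
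*In particular, the same bound holds for $\sup_t|\mathbb P(Z_n\le t)-\Phi(t)|$.*

*(ii) If $\pi_n\to0$, then $Z_n\xrightarrow{D}\mathcal N(0,1)$ if and only if $nh_T\phi_x(h_K)\to\infty$.*

- **Remark 3.** The proof conditions on $M$. In case (a), $\beta$ and $\lambda$ may therefore depend on $M$ as well, provided $A$ does not. For instance, one may fit $M-1$ directions without penalty.

We turn to deterministic norming. Under (H2)(b), put $\tilde\beta=(1,\beta^\top)^\top$ and define
$$W=K\,\tilde\beta^\top\big(\mathbb E_*[K\tilde\beta\tilde\beta^\top]\big)^{-1}(1,0,\dots,0)^\top,\qquad \kappa_n=\mathbb E_*W^2,\qquad B_n=\frac{\mathbb E_*[W\bar\xi]}{\mathbb E_*[W\bar V]},$$
where $K$ stands for $K(\rho(x,X)/h_K)$. Put also
$$\omega_n=\sup_{u\in\mathcal B_n}\big(|\bar U(u)-g|+|\bar V(u)-S|\big).$$
Lemma 3 below shows that $\omega_n\to0$.

**Theorem 2.** *Assume (H1), (H2)(b), (H3), (H4) and $p=o(N)$.*

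*(i) Suppose that $\kappa_n(\omega_n^2+N^{-1})\to0$ and $ph_T\omega_n^2\to0$, as is the case when $\kappa_n$ and $ph_T$ are bounded. Then*
$$\sqrt{\frac{nh_T\phi_x(h_K)}{\kappa_n}}\;\big(\widehat h-h-B_n\big)\xrightarrow{D}\mathcal N\Big(0,\frac{hJ_2}{S}\Big)$$
*if and only if $nh_T\phi_x(h_K)\to\infty$.*

*(ii) Suppose that $Nh_T\to\infty$ and $\liminf\kappa_n^{-3/2}|\mathbb E_*W^3|>0$. Then $\sup_t|\mathbb P(Z_n\le t)-\Phi(t)|$ has exact order $(Nh_T)^{-1/2}$.*

By the facts (F1) and (F2) recalled in Section 7, case (a) implies the moment inequality of case (b), with another constant. So Theorem 2 also applies to nondegenerate log-concave designs with $\lambda=0$ and $p=o(N)$.

The design hypotheses of [9] serve to provide the following estimates (see [25, Lemma A.1]):
$$|\beta|\le Ch_K\ \text{on }\mathcal B_n,\quad \mathbb E_*[K\beta^2]\ge ch_K^2,\quad \mathbb E_*[K\beta]=o(h_K),\quad \mathbb E_*K^j\to C_j\ \ (j=1,2). \tag{3}$$

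**Corollary 1.** *Let $\mathcal H=\mathbb R$ and $\lambda=0$. Assume (H1), (H3), (H4) and (3). Then*
$$\sqrt{nh_T\phi_x(h_K)}\,\big(\widehat h-h-B_n\big)\xrightarrow{D}\mathcal N\Big(0,\frac{C_2}{C_1^2}\frac{hJ_2}{S}\Big)$$
*if and only if $Nh_T\to\infty$. In that case, the Kolmogorov distance from $Z_n$ to $\mathcal N(0,1)$ has exact order $(Nh_T)^{-1/2}$.*

*Proof.* By (3), the vector $(1,\beta/h_K)$ is bounded. Its $K$-weighted second moment matrix has diagonal entries bounded below and off-diagonal entries $o(1)$. Hence (H2)(b) holds, and $W=K/\mathbb E_*K+o(1)$ uniformly. So $\kappa_n\to C_2/C_1^2$ and $\liminf\mathbb E_*W^3\ge1$, and Theorem 2 applies. ∎

- **Remark 4.** The centring $B_n$ is exact, whereas [9] uses a second order expansion. In Corollary 1, suppose that $\bar\xi=d_0h_T^2+d_1\beta+d_2\beta^2+o(h_T^2+h_K^2)$ uniformly on $\mathcal B_n$, with bounded coefficients. Since $\mathbb E_*W=1$ and $\mathbb E_*[W\beta]=0$,
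$$B_n=S^{-1}\big(d_0h_T^2+d_2\,\mathbb E_*[K\beta^2]/C_1\big)+o(h_T^2+h_K^2).$$
The leading term may replace $B_n$ when $Nh_T(h_T^4+h_K^4)$ is bounded.

The proofs rest on four lemmas, established in Section 7. Put $a=w/|w|$ when the intercept is unique, and $a=0$ otherwise.

**Lemma 1.** *Let $(\beta_i,K_i)$, $i\le m$, be i.i.d. in $\mathcal H\times[K_*,1]$. Suppose that the law of $\beta_1$ is at most $A\nu$, with $\nu$ a log-concave probability measure. Define $a$ from (2), with $M=m$ and any $\lambda\ge0$. Then, for every $q\ge1$,*
$$\mathbb E|a_1|^q\le C(q,A,K_*)\,m^{-q/2}.$$

**Lemma 2.** *Under (H2)–(H4), $\mathbb E\sum_i|a_i|^j\le CN^{1-j/2}$ for $j=3,4,6$, where $C=C(A,K_*)$. In case (b), also $\pi_n\le Ce^{-cN}$.*

**Lemma 3.** *Under (H1), (H3) and (H4), $\omega_n\to0$. Moreover, for each integer $j\ge2$, both*
$$h_T^{j-1}\mathbb E[(\xi_1-\bar\xi(u))^j\mid X_1=u]\quad\text{and}\quad h_T^{j-1}\mathbb E[|\xi_1-\bar\xi(u)|^j\mid X_1=u]$$
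*tend to $gJ_j$, uniformly in $u\in\mathcal B_n$.*

**Lemma 4.** *Assume (H2)(b), (H3), (H4) and $p=o(N)$. Let $W_i$ be the value of $W$ at $X_i$. Then $\mathbb E_*W^6\le C\kappa_n^3$, and*
$$\sum_i(w_i-W_i/N)^2=o_P(\kappa_n/N),\qquad N|w|^2/\kappa_n\xrightarrow{P}1 .$$
*For nonrandom functions $\varphi_n$ with $|\varphi_n|\le1$,*
$$\sum_iw_i\varphi_n(X_i)-\mathbb E_*[W\varphi_n]=O_P\big(\sqrt{\kappa_np/N}\big).$$

**Proof of Theorem 1.** On $\mathcal E_n$ we have
$$Z_n=\sum_i\chi_i,\qquad \chi_i=w_i(\xi_i-\bar\xi(X_i))/s_n .$$
Given the covariates, the $\chi_i$ are independent and centred, with total variance one. Let $\mathcal L_j=\sum_i\mathbb E_X|\chi_i|^j$ on $\mathcal E_n$, and $\mathcal L_j=0$ elsewhere. Lemmas 3 and 2 give, for $j=3,4,6$,
$$s_n^2=(gJ_2+o(1))\frac{|w|^2}{h_T},\qquad \mathcal L_j\asymp h_T^{1-j/2}\sum_i|a_i|^j,\qquad \mathbb E\mathcal L_j\le C(Nh_T)^{1-j/2}. \tag{4}$$
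The classical Berry–Esseen inequality bounds the conditional distance by $C\mathcal L_3$ on $\mathcal E_n$. This proves (i), and the sufficiency in (ii).

For necessity, suppose that $Nh_T\to\ell<\infty$ along a subsequence. Since $U_i\ge0$ and $\omega_n\to0$, the moments $\mathbb E_X|\xi_i-\bar\xi(X_i)|$ are bounded. Therefore
$$\mathbb E_X|Z_n|\le C\sqrt{h_T}\sum_i|a_i|\le C\sqrt{Mh_T}. \tag{5}$$
If $\ell=0$, this shows that $Z_n\to0$ in probability.

If $\ell>0$, Rosenthal's inequality and (4) show that $\mathbb EZ_n^6$ is bounded. A standard normal limit would then force $\mathbb EZ_n^4\to3$. But $\sum_ia_i^4\ge1/M$ on $\mathcal E_n$, so on this event
$$\mathbb E_XZ_n^4=3+\mathcal L_4-3\sum_i(\mathbb E_X\chi_i^2)^2\ge3+\Big(\frac c{h_T}-C\Big)\sum_ia_i^4\ge3+\frac{c'}{Mh_T}.$$
As $\mathbb P(\mathcal E_n,\ M\le2N)\to1$, we get $\liminf\mathbb EZ_n^4\ge3+c'/(2\ell)$. So the limit cannot be standard normal. ∎

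**Proof of Theorem 2.** (i) We have $\mathbb E_*W=1$, and $|\bar\xi|\le C\omega_n$ on $\mathcal B_n$. Hence $\mathbb E_*[W\bar V]\to S$ and $B_n=O(\sqrt{\kappa_n}\,\omega_n)\to0$.

Put $R_n=\sum_iw_i(V_i-\bar V(X_i))$. This is $O_P(|w|)=O_P(\sqrt{\kappa_n/N})$ by Lemma 4. Consequently
$$|\widehat S-S|\le|R_n|+\sqrt M\,|w|\,\omega_n=o_P(1).$$
With $\varphi=\bar\xi-B_n\bar V$, we have the decomposition
$$\widehat S(\widehat h-h-B_n)=s_nZ_n+\sum_iw_i\varphi(X_i)-B_nR_n .$$
Here $\mathbb E_*[W\varphi]=0$, and $\varphi$ is within $C\omega_n$ of a constant. Since $\sum_iw_i=\mathbb E_*W=1$, Lemma 4 shows that the middle term is $O_P(\omega_n\sqrt{\kappa_np/N})$. Using (4), Lemma 4 and $\mathbb EZ_n^2\le1$, we obtain
$$\sqrt{Nh_T/\kappa_n}\,(\widehat h-h-B_n)=S^{-1}\sqrt{gJ_2}\,Z_n+o_P(1).$$
Both implications now follow from Theorem 1(ii).

(ii) The upper bound follows from Theorem 1 and Lemma 2. For the lower bound we use a cumulant expansion of Stein's identity, in the manner of Barbour [3]. Let
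$$f(t)=e^{-t^2/2},\qquad \psi(t)=tf(t)-f'(t),\qquad \mathcal K=\sum_i\mathbb E_X\chi_i^3,$$
with $\mathcal K=0$ off $\mathcal E_n$. Expanding $f,f',f''$ around $Z_n-\chi_i$, which is conditionally independent of $\chi_i$, gives
$$\mathbb E_X[\chi_if(Z_n)]=\mathbb E_X\chi_i^2\,\mathbb E_Xf'(Z_n)+\tfrac12\mathbb E_X\chi_i^3\,\mathbb E_Xf''(Z_n)+O(\mathbb E_X\chi_i^4).$$
By the Berry–Esseen inequality, $\mathbb E_Xf''(Z_n)=\int f''d\Phi+O(\mathcal L_3)$, and $\int f''d\Phi=-2^{-3/2}$. Also $|\mathcal K|\mathcal L_3\le\mathcal L_3^2\le\mathcal L_4$. Summing over $i$ and using $\psi(0)=0$, we find
$$\mathbb E\psi(Z_n)=-2^{-5/2}\,\mathbb E\mathcal K+O((Nh_T)^{-1}).$$
Since $\int\psi\,d\Phi=0$, the left side is at most $\|\psi'\|_{L^1}\sup_t|\mathbb P(Z_n\le t)-\Phi(t)|$ in absolute value. It remains to show that $|\mathbb E\mathcal K|\ge c(Nh_T)^{-1/2}$.

By Lemmas 2 and 3,
$$\sqrt{Nh_T}\,\mathbb E\mathcal K=gJ_3(gJ_2)^{-3/2}\,\mathbb E\Big[\sqrt N\sum_ia_i^3\Big]+o(1).$$
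Put $a_i^*=W_i/\sqrt{N\kappa_n}$. Lemma 4 gives $|a-a^*|=o_P(1)$. Both $\sum a_i^4$ and $\sum a_i^{*4}$ are $O_P(1/N)$. The Cauchy–Schwarz and Chebyshev inequalities then give
$$\sqrt N\sum_ia_i^3=\sqrt N\sum_ia_i^{*3}+o_P(1)=\kappa_n^{-3/2}\mathbb E_*W^3+o_P(1).$$
The left side has second moment at most $N\,\mathbb E\sum a_i^4\le C$. We may therefore take expectations, which finishes the proof. ∎

## 5. CONFIDENCE INTERVALS

Neither $\phi_x$ nor the constants $C_j$ need to be estimated. Put
$$\widehat s_n^{\,2}=\sum_iw_i^2U_i^2,\qquad \widehat Z_n=\widehat S(\widehat h-h)/\widehat s_n,$$
with $\widehat Z_n=0$ when it is undefined. Let
$$\delta_n^2=\inf_b\mathbb E_*(\bar\xi-\langle b,\beta\rangle)^2\ \text{ if }\lambda=0,\qquad \delta_n^2=\mathbb E_*\bar\xi^{\,2}\ \text{ if }\lambda>0.$$

**Theorem 3.** *Under (H1)–(H4), for all large $n$,*
$$\sup_t|\mathbb P(\widehat Z_n\le t)-\Phi(t)|\le C\Big\{\frac1{\sqrt{Nh_T}}+h_T+\sqrt{Nh_T}\,\delta_n\Big\}+\pi_n,$$
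*where $C$ depends only on $A,K_*,T,g,S$. The interval*
$$\widehat h\pm\Phi^{-1}(1-\alpha/2)\,\widehat s_n/|\widehat S|$$
*covers $h^x(y)$ with probability $1-\alpha$, up to an error of the same order.*

*Proof.* We may assume $Nh_T\ge1$. Work given the covariates, on $\mathcal E_n$, and let $Q^2=\sum_i\chi_i^2$. The Berry–Esseen inequality for self-normalized sums of independent centred variables [6, 24] states that
$$\sup_t|\mathbb P_X(Z_n/Q\le t)-\Phi(t)|\le C\mathcal L_3,$$
with $C$ absolute. By Chebyshev's inequality, $\mathbb P_X(|Q^2-1|>1/2)\le4\mathcal L_4$.

Write $U_i=\xi_i-\bar\xi(X_i)+c_i$, where $c_i=\bar\xi(X_i)+hV_i$ is bounded. Then
$$\Theta:=\widehat s_n^{\,2}/s_n^2-Q^2=s_n^{-2}\sum_iw_i^2\big\{2c_i(\xi_i-\bar\xi(X_i))+c_i^2\big\}.$$
This variable has conditional mean $O(h_T)$, and conditional variance at most $Ch_T\sum_ia_i^4\le Ch_T^2\mathcal L_4$. Outside an event of conditional probability at most $C\mathcal L_4$, we thus have $|\Theta|\le Ch_T$, $\widehat s_n>0$ and
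$$\widehat Z_n=\frac{Z_n+D_n/s_n}{\sqrt{Q^2+\Theta}}=(1+O(h_T))\frac{Z_n}Q+O\Big(\frac{|D_n|}{s_n}\Big).$$
The conditional Kolmogorov distance is therefore at most $C(\mathcal L_3+\mathcal L_4+h_T+|D_n|/s_n)$.

Finally, $D_n=\sum_iw_i(\bar\xi(X_i)-\langle b,\beta_i\rangle)$ holds for $b=0$, and for every $b$ if $\lambda=0$. The Cauchy–Schwarz inequality and (4) give $\mathbb E[\mathbb I_{\mathcal E_n}|D_n|/s_n]\le C\sqrt{Nh_T}\,\delta_n$. Taking expectations and using (4) proves both claims. ∎

When $\lambda=0$, adding directions can only decrease $\delta_n$, and in case (a) it leaves $C$ unchanged. It may lengthen the interval. The length is observed, and Theorem 3 does not assert that it tends to zero.

## 6. EXAMPLES

**Example 1 (log-concave covariates).** Let $X$ be Gaussian, or more generally log-concave, in a separable Banach space. Let $|\rho(x,u)|$ be a continuous semi-norm of $u-x$. Let $\beta(u,x)$ be the image of $u-x$ under any bounded linear map into $\mathcal H$.

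Conditioning on a convex set and taking affine images preserve log-concavity [8]. So (H2)(a) holds at every $x$ whose window has positive probability. It still holds if the law of $X$ is multiplied by a density lying between two positive constants on the windows.

**Example 2 (explicit constants).** Let $X$ be Gaussian with injective covariance in an infinite-dimensional separable Hilbert space, and let $\rho(x,u)=\|u-x\|$. Let $\beta$ consist of the first $p$ coordinates of $u-x$ in the eigenbasis, with $p$ fixed and $\lambda=0$. Assume (H1), (H3), (H4), and that $K$ is continuous on $[-1,1]$. Then, wherever $x$ lies,
$$\sqrt{Nh_T}\,(\widehat h-h-B_n)\xrightarrow{D}\mathcal N(0,hJ_2/S)\quad\Longleftrightarrow\quad Nh_T\to\infty,$$
and in that case the rate in Theorem 1 is exact.

To see this, fix $d\ge p$. Let $\vartheta$ be the first $d$ coordinates of $X-x$, and $R$ the norm of the remainder. These are independent, and the density of $\vartheta$ is constant up to a factor $1+O(h_K)$ on $\{|\vartheta|\le h_K\}$. For $0<t<1$,
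$$\frac{\phi_x(th_K)}{\phi_x(h_K)}=(1+O(h_K))\frac{\mathbb E(t^2h_K^2-R^2)_+^{d/2}}{\mathbb E(h_K^2-R^2)_+^{d/2}}\le(1+O(h_K))\,t^d .$$
As $d$ is arbitrary, $K\to K(1)$ in probability under the window law.

The window law of $(\vartheta,R)$ is also within a factor $1+O(h_K)$ of a law invariant under orthogonal maps of $\vartheta$. With $\sigma^2=\mathbb E_*|\beta|^2/p$, the vector $(1,\beta/\sigma)$ therefore has second moment matrix tending to the identity. Its moments of every order are bounded, by log-concavity. Hence $W\to1$ in every $L^q$, and both parts of Theorem 2 apply.

The same invariance gives $\limsup\sigma^2/h_K^2\le1/d$ for every $d$. So (3) fails here, even for $p=1$.

**Example 3 (moments alone do not suffice).** The restriction on $p$ in (H2)(b) cannot be deleted. Take $\rho\equiv0$, so that $M=N=n$. Take $Y$ independent of $X$, $\lambda=0$ and $p=n-1$. Let $\beta=R^2G$, where $R$ is uniform on $(0,1)$ and $G$ is an independent standard Gaussian vector in $\mathbb R^p$. The moment inequality in (b) holds with an absolute constant, and $\pi_n=0$.

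The relation $\sum_iw_i\beta_i=0$ and rotation invariance show that $w_i$ is proportional to $\gamma_i/R_i^2$. Here the $\gamma_i$ may be taken i.i.d. standard normal and independent of the $R_i$. The variables $|\gamma_i|/R_i^2$ have tails of order $t^{-1/2}$. Their sum and their maximum are thus both of exact order $n^2$ in probability.

Hence $\sum_i|a_i|=O_P(1)$. By (5), $Z_n\to0$ in probability for every $h_T\to0$. For a log-concave $\beta$ with a density in the same dimension, Theorem 1 gives the rate $(nh_T)^{-1/2}$.

### Conclusion

For log-concave designs, whenever the fit exists with probability tending to one, normality of the standardized error depends only on whether $nh_T\phi_x(h_K)\to\infty$. The number of directions and the penalty do not enter this criterion. We have proved deterministic norming only for unpenalized fits with $p=o(N)$. Dependent observations, and directions estimated from the same sample, are not treated.

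## 7. APPENDIX

Affine images and convolutions of log-concave laws are log-concave. We use three further facts about a log-concave law on a Euclidean space and an affine function $f$ with $\|f\|_2>0$.

- **(F1)** $\|f\|_q\le C_q\|f\|_2$ for $q\ge2$ (Borell [8]).
- **(F2)** $\mathbb P(|f|\le t\|f\|_2)\le Ct$, with $C$ absolute (Carbery and Wright [10, Theorem 8], in degree one).
- **(F3)** A log-concave law on $\mathbb R^r$ with identity covariance has a density bounded by a constant depending only on $r$ (Lovász and Vempala [17, Theorem 5.14]).

Let $\zeta\in\mathbb R^r$, $r\ge4$, be log-concave with $\mathbb E\zeta\zeta^\top=I$, and let $v\in\mathbb R^r$. Project $\zeta$ on an $(r-2)$-dimensional subspace orthogonal to both $v$ and $\mathbb E\zeta$. The projection has identity covariance, so (F3) gives
$$\mathbb P(\operatorname{dist}(\zeta,\mathbb Rv)\le t)\le C_rt^{r-2},\qquad\text{and hence}\qquad\mathbb E|\zeta|^{-(r-3)}\le C_r. \tag{6}$$

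**Proof of Lemma 1.** Fix an integer $d>16q$, and put $r=d+3$ and $k=d+2r+4$. Constants depend only on $d,A,K_*$. Since $|a_1|\le1$, we may assume $m\ge4k$. In this proof the observations are numbered $0,\dots,m-1$.

*Reductions.* As $\lambda\downarrow0$, the quadratic form (2) converges to its value at $\lambda=0$. So $a$ converges on the event where the unpenalized intercept is unique. By Fatou's lemma it suffices to treat $\lambda>0$. After rescaling $\beta$, we take $\lambda=1$.

Then $\Omega=(\operatorname{diag}(K_i^{-1})+\Gamma)^{-1}$, where $\Gamma$ is the Gram matrix of the $\beta_i$. In particular, $a$ is a continuous function of $\Gamma$. Replace $\beta_i$ by its first $p$ coordinates, padded with zeros if necessary, plus an independent $\mathcal N(0,p^{-2}I_p)$ vector. This preserves the hypothesis, and the new Gram matrix tends to $\Gamma$ in probability as $p\to\infty$.

We may thus assume that $\mathcal H=\mathbb R^p$ with $p>r$, and that $\nu$ has a density. Put $e=\Omega\mathbf 1$, so that $a=e/|e|$.

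**Claim.** *For $0<\eta<1$,*
$$\mathbb P\Big(e_0\ne0,\ \max_{1\le j\le k}|e_j|\le\eta^{16}|e_0|\Big)\le C\eta^d. \tag{7}$$

We first deduce the lemma from the claim. At least $3m/4$ coordinates of $a$ are at most $2/\sqrt m$ in absolute value; call them small. Let $t>2$. If $|a_0|>t/\sqrt m$, then $k$ indices drawn without replacement from $\{1,\dots,m-1\}$ are all small with probability at least $2^{-k}$. By exchangeability and (7),
$$\mathbb P(|a_0|>t/\sqrt m)\le2^k\,\mathbb P\Big(e_0\neq0,\ \max_{1\le j\le k}|e_j|\le\tfrac2t|e_0|\Big)\le Ct^{-d/16}.$$
Since $d>16q$, integrating this tail bound proves the lemma.

**Proof of the claim.** We may assume that $\eta$ is smaller than a constant depending on $d$ and $K_*$.

*Step 1: reduction to $k+1$ observations.* Let $\widehat b$ be the minimizer in (2) for $t=\mathbf 1$. Then $e_i=K_i(1-\langle\widehat b,\beta_i\rangle)$.

Fix the observations with index greater than $k$. Together with the penalty, they contribute $|R(b-b_0)|^2$ plus a constant to the criterion, for some vector $b_0$ and some symmetric positive definite matrix $R$. Put
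$$u_i=R^{-1}\beta_i,\qquad \gamma=R(\widehat b-b_0),\qquad \psi(u)=1-\langle Rb_0,u\rangle.$$
The formula for $e_i$ and the normal equation become
$$e_i=K_i\big(\psi(u_i)-\langle\gamma,u_i\rangle\big)\quad(0\le i\le k),\qquad \gamma=\sum_{i=0}^ke_iu_i. \tag{8}$$

We shall give conditions on $(u_0,\dots,u_k)$ that exclude the event in (7), whatever the values of $K_0,\dots,K_k$. At the cost of a factor $A^{k+1}$, their failure probability may be computed with $\beta_0,\dots,\beta_k$ i.i.d. of law $\nu$.

Let $u$ have the law of $R^{-1}\beta$ under $\nu$, and write $\|f\|^2=\mathbb Ef(u)^2$. Choose orthonormal coordinates $u^{(l)}$ in which
$$\mathbb Euu^\top=\operatorname{diag}(\sigma_l^2),\qquad\sigma_1\ge\sigma_2\ge\dots>0.$$
Split $u=(u',u'')$ after the first $r$ coordinates, and set
$$\zeta=(u^{(l)}/\sigma_l)_{l\le r},\qquad \tau^2=1+\sum_{l>r}\sigma_l^2,\qquad v=\big(\sigma_l^{-2}\,\mathbb E[\psi(u)\zeta^{(l)}]\big)_{l\le r}.$$
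Define $\zeta_i$ from $u_i$ in the same way.

Let $\mathcal F_0$ be the linear span of the functions $\psi,u^{(1)},\dots,u^{(r)}$. Let $\mathcal F_1$ be spanned by $\mathcal F_0$ and the function $u\mapsto\langle u_0'',u''\rangle$. The space $\mathcal F_1$ depends only on $u_0$ and has dimension at most $r+2$.

*Step 2: four conditions.* Each of the following fails with probability at most $C\eta^d$.

- **(G1)** $|\zeta_i|\le\eta^{-1}$ and $|u_i''|\le\tau\eta^{-1}$ for $0\le i\le k$. Also $|f(u_0)|\le\eta^{-1}\|f\|$ for all $f\in\mathcal F_0$.
- **(G2)** $\max_{1\le j\le k}|f(u_j)|\ge\eta\|f\|$ for all $f\in\mathcal F_1$.
- **(G3)** $\operatorname{dist}(\zeta_0,\mathbb Rv)>\eta$.
- **(G4)** If $\sigma_r<\eta^5\tau$, then $1+|u_0''|^2\ge\eta^2\tau^2$.

For (G1), let $f_l$ be affine functions. By (F1) and Minkowski's inequality, the $L^d$ norm of $(\sum_lf_l^2)^{1/2}$ is at most $C(\sum_l\|f_l\|^2)^{1/2}$. Apply this to the coordinates of $\zeta$, to those of $u''$, and to an orthonormal basis of $\mathcal F_0$. Then use Markov's inequality.

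For (G2) we use the usual small ball and net argument, given $u_0$. As in (G1), outside an event of probability $C\eta^d$ we have
$$\max_{1\le j\le k}|f(u_j)|\le\eta^{-1}\|f\|\quad\text{for all }f\in\mathcal F_1.$$
Take an $\eta^2$-net of the unit sphere of $\mathcal F_1$ with at most $(3/\eta^2)^{r+2}$ points. By (F2) and independence, the probability that some net point has $\max_{1\le j\le k}|f(u_j)|\le2\eta$ is at most $C\eta^{k-2r-4}=C\eta^d$. Outside these two events, every unit $f$ satisfies $\max_j|f(u_j)|\ge2\eta-\eta^2\eta^{-1}=\eta$.

The bound for (G3) follows from (6).

Suppose that (G4) fails. Then $\sigma_r<\eta^5\tau$ and $\tau>1/\eta$, so $\tau^2-1\ge\tau^2/2$. The numbers $\sigma_l^2/(\tau^2-1)$, $l>r$, sum to one and are at most $2\eta^{10}\le1/r$. Such a probability vector is a convex combination of uniform distributions on sets $I$ of $r$ indices. Hence $\Lambda=|u_0''|^2/(\tau^2-1)$ is a convex combination of the variables
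$$r^{-1}\sum_{l\in I}(u_0^{(l)}/\sigma_l)^2.$$
Jensen's inequality and (6) give $\mathbb E\Lambda^{-d/2}\le C$. Failure of (G4) implies $\Lambda<2\eta^2$, which therefore has probability at most $C\eta^d$.

*Step 3: the contradiction.* Suppose that (G1)–(G4) and the event in (7) all hold. Put $t_j=e_j/e_0$, so that $|t_j|\le\eta^{16}$ for $1\le j\le k$. Put also
$$\bar\gamma=\gamma/e_0=u_0+\sum_{j=1}^kt_ju_j.$$
Define
$$F(u)=\frac{\psi(u)}{e_0}-\langle\bar\gamma,u\rangle,\qquad f_0(u)=\frac{\psi(u)}{e_0}-\langle\bar\gamma',u'\rangle,\qquad f_1(u)=f_0(u)-\langle u_0'',u''\rangle.$$
Then $f_0\in\mathcal F_0$ and $f_1\in\mathcal F_1$. By (8),
$$F(u_0)=1/K_0\ge1,\qquad |F(u_j)|\le\eta^{16}/K_*\quad(1\le j\le k).$$
Since $f_1(u)-F(u)=\sum_{j=1}^kt_j\langle u_j'',u''\rangle$, condition (G1) gives
$$|f_1(u_i)-F(u_i)|\le k\eta^{14}\tau^2\qquad(0\le i\le k). \tag{9}$$
So $|f_1(u_j)|\le\eta^{13}\tau^2$ for $1\le j\le k$, and (G2) yields
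$$\|f_1\|\le\eta^{12}\tau^2. \tag{10}$$

*First case: $\sigma_r\ge\eta^5\tau$.* The functions $\zeta^{(l)}$, $l\le r$, are orthonormal, and they are orthogonal to the coordinates of $u''$. The inner product of $f_1$ with $\zeta^{(l)}$ is therefore
$$\sigma_l^2\Big(\frac{v^{(l)}}{e_0}-\zeta_0^{(l)}-\sum_{j=1}^kt_j\zeta_j^{(l)}\Big).$$
Bessel's inequality, (10) and (G1) give
$$|\zeta_0-v/e_0|\le\sigma_r^{-2}\|f_1\|+k\eta^{15}\le\eta^2+k\eta^{15}\le\eta.$$
This contradicts (G3).

*Second case: $\sigma_r<\eta^5\tau$.* By (10) and (G1),
$$\|f_0\|\le\|f_1\|+\sigma_r|u_0''|\le(\eta^{12}+\eta^4)\tau^2.$$
Using $F(u_0)\ge1$, then (9), then (G1), we obtain
$$1+|u_0''|^2\le f_0(u_0)+k\eta^{14}\tau^2\le(\eta^{11}+\eta^3+k\eta^{14})\tau^2<\eta^2\tau^2.$$
This contradicts (G4).

All the bounds are uniform in the fixed observations, so (7) follows. ∎

**Proof of Lemma 2.** Given $M=m$, the observations in the window are i.i.d. with the window law. Also $\mathbb P(M<N/2)\le e^{-N/8}$. Since $|a|\le1$, Hölder's inequality gives $\sum_i|a_i|^j\le(\sum_ia_i^6)^{(j-2)/4}$. By Jensen's inequality, it is therefore enough to prove
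$$\mathbb E[a_1^6\mid M=m]\le Cm^{-3}\qquad(m\ge N/2). \tag{11}$$
In case (a), this is Lemma 1.

In case (b), put
$$\Sigma=\mathbb E_*\tilde\beta\tilde\beta^\top,\qquad z_i=\Sigma^{-1/2}\tilde\beta_i,\qquad v=\Sigma^{-1/2}(1,0,\dots,0)^\top,\qquad G=\sum_iK_iz_iz_i^\top.$$
We use Oliveira's theorem [20]. It applies to i.i.d. vectors in $\mathbb R^{p+1}$ with $\mathbb Ezz^\top=I$ and $\mathbb E\langle z,\theta\rangle^4\le A^4|\theta|^4$ for all $\theta$. It states that, with probability at least $1-\delta$,
$$\lambda_{\min}\Big(\frac1m\sum_{i\le m}z_iz_i^\top\Big)\ge1-c_0A^2\sqrt{\frac{p+1+2\log(2/\delta)}m},$$
where $c_0$ is absolute. Take $c_A=(32c_0^2A^4)^{-1}$ and $\delta=2e^{-c_Am}$. For $m\ge N/3$ this gives
$$\mathbb P\big(\lambda_{\min}(G)<K_*m/2\mid M=m\big)\le2e^{-c_Am}. \tag{12}$$
Invertibility of $G$ implies $\mathcal E_n$, so $\pi_n\le Ce^{-cN}$.

When $G$ is invertible, $w_i=K_iz_i^\top G^{-1}v$ and $\sum_iw_iz_i=v$. With $\bar v=v/|v|$, it follows that
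$$|v|^2\le|w|^2\sum_i\langle z_i,\bar v\rangle^2.$$
Let $G_1=G-K_1z_1z_1^\top$, and consider the event
$$\{\lambda_{\min}(G_1)\ge K_*(m-1)/2\}\cap\{\langle z_1,\bar v\rangle^2\le m\}.$$
By (12) and Markov's inequality, its complement has probability at most $Cm^{-3}$. On this event, the Sherman–Morrison formula gives $|w_1|\le|z_1^\top G_1^{-1}v|$. Hence
$$a_1^6\le(z_1^\top G_1^{-1}\bar v)^6\Big(m+\sum_{i\ge2}\langle z_i,\bar v\rangle^2\Big)^3.$$
Integrating over $z_1$ bounds the first factor by $A^6|G_1^{-1}\bar v|^6\le Cm^{-6}$. The second factor does not involve $z_1$, and its expectation is at most $Cm^3$. This proves (11). ∎

**Proof of Lemma 3.** For $j\ge1$,
$$h_T^{j-1}\mathbb E[U_1^j\mid X_1=u]=\int T'(t)^jg^u(y-th_T)\,dt,\qquad \bar V(u)=\int T'(t)\big(1-L^u(y-th_T)\big)dt.$$
Along any sequence $u_n\in\mathcal B_n$, dominated convergence gives the limits $gJ_j$ and $S$. So the convergence is uniform, and $\omega_n\to0$.

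The difference between $\xi_1-\bar\xi(u)$ and $U_1\ge0$ is bounded. The $j$th power of $\xi_1-\bar\xi(u)$, signed or absolute, thus differs from $U_1^j$ by at most $C(1+U_1^{j-1})$. For $j\ge2$, the conditional mean of this bound, multiplied by $h_T^{j-1}$, is $O(h_T)$. ∎

**Proof of Lemma 4.** Keep the notation of the proof of Lemma 2, and let $\bar G=\mathbb E_*[Kzz^\top]$. The eigenvalues of $\bar G$ lie in $[K_*,1]$, and $W=Kz^\top\bar G^{-1}v$. Together with (H2)(b), this gives
$$\kappa_n\asymp|v|^2,\qquad \mathbb E_*W^6\le C\kappa_n^3,\qquad \mathbb E_*[Wz]=v,\qquad \mathbb E_*|z|^4\le Cp^2.$$
By (12), $\|G^{-1}\|=O_P(1/N)$. For any square integrable vector function $\Psi$, independence of the $n$ original observations gives
$$\mathbb E\Big|\sum_{i\le M}\Psi(X_i)-N\,\mathbb E_*\Psi\Big|^2\le N\,\mathbb E_*|\Psi|^2. \tag{13}$$

Let $\Delta=v-N^{-1}\sum_iW_iz_i$. By (13), $\mathbb E|\Delta|^2\le C\kappa_np/N$. Since $w_i-W_i/N=K_iz_i^\top G^{-1}\Delta$,
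$$\sum_i(w_i-W_i/N)^2\le\Delta^\top G^{-1}\Delta=O_P(\kappa_np/N^2)=o_P(\kappa_n/N).$$
By (13) again, $\sum_iW_i^2/(N\kappa_n)\to1$ in probability. Therefore $N|w|^2/\kappa_n\to1$ in probability.

For the last assertion, put
$$\theta=\bar G^{-1}\mathbb E_*[Kz\varphi_n],\qquad\varphi_n^\perp=\varphi_n-z^\top\theta.$$
Bessel's inequality gives $|\theta|\le1/K_*$, so $\mathbb E_*(\varphi_n^\perp)^4\le C$. Moreover, $\mathbb E_*[Kz\varphi_n^\perp]=0$ and $v^\top\theta=\mathbb E_*[W\varphi_n]$. Using $\sum_iw_iz_i=v$ and (13), we conclude that
$$\sum_iw_i\varphi_n(X_i)-\mathbb E_*[W\varphi_n]=v^\top G^{-1}\sum_iK_iz_i\varphi_n^\perp(X_i)=O_P\big(\sqrt{\kappa_np/N}\big).\qquad∎$$

## REFERENCES

[1] M. K. Attouch, F. Z. Belabed, The k nearest neighbors estimation of the conditional hazard function for functional data, *REVSTAT*, **12** (2014) 273–297.

[2] A. Baíllo, A. Grané, Local linear regression for functional predictor and scalar response, *J. Multivariate Anal.*, **100** (2009) 102–111.

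[3] A. D. Barbour, Asymptotic expansions based on smooth functions in the central limit theorem, *Probab. Theory Related Fields*, **72** (1986) 289–303.

[4] J. Barrientos-Marin, F. Ferraty, P. Vieu, Locally modelled regression and functional data, *J. Nonparametr. Stat.*, **22** (2010) 617–632.

[5] A. Benkhaled, F. Madani, S. Khardani, Asymptotic normality of the local linear estimation of the conditional density for functional dependent and censored data, *South African Statist. J.*, **54** (2020).

[6] V. Bentkus, M. Bloznelis, F. Götze, A Berry–Esséen bound for Student's statistic in the non-i.i.d. case, *J. Theoret. Probab.*, **9** (1996) 765–796.

[7] A. Berlinet, A. Elamine, A. Mas, Local linear regression for functional data, *Ann. Inst. Statist. Math.*, **63** (2011) 1047–1075.

[8] C. Borell, Convex measures on locally convex spaces, *Ark. Mat.*, **12** (1974) 239–252.

[9] O. Bouanani, A. Guendouzi, S. Chemikh, Limit law of the local linear estimate of the conditional hazard function for functional data, preprint.

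[10] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.*, **8** (2001) 233–248.

[11] F. Ferraty, S. Nagy, Scalar-on-function local linear regression and beyond, *Biometrika*, **109** (2022) 439–455.

[12] F. Ferraty, A. Rabhi, P. Vieu, Estimation non-paramétrique de la fonction de hasard avec variable explicative fonctionnelle, *Rev. Roumaine Math. Pures Appl.*, **53** (2008) 1–18.

[13] F. Ferraty, P. Vieu, *Nonparametric Functional Data Analysis*, Springer, New York, 2006.

[14] A. Goutal, B. Mechab, O. Fetitah, T. Merouan, Asymptotic normality of the conditional hazard function in the local linear estimation under functional mixing data, *Appl. Appl. Math.*, **17**(2) (2022), Article 3.

[15] P. J. Huber, Robust regression: asymptotics, conjectures and Monte Carlo, *Ann. Statist.*, **1** (1973) 799–821.

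[16] L. Lei, P. J. Bickel, N. El Karoui, Asymptotics for high dimensional regression M-estimates: fixed design results, *Probab. Theory Related Fields*, **172** (2018) 983–1079.

[17] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms*, **30** (2007) 307–358.

[18] I. Massim, B. Mechab, Local linear estimation of the conditional hazard function, *Int. J. Stat. Econ.*, **17** (2016) 1–11.

[19] T. Merouan, B. Mechab, I. Massim, Quadratic error of the conditional hazard function in the local linear estimation for functional data, *Afr. Stat.*, **13** (2018) 1759–1777.

[20] R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, *Probab. Theory Related Fields*, **166** (2016) 1175–1194; Theorem 3.1 in arXiv:1312.2903.

[21] A. Quintela-del-Río, Hazard function given a functional variable: non-parametric estimation under strong mixing conditions, *J. Nonparametr. Stat.*, **20** (2008) 413–430.

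[22] M. Rudelson, R. Vershynin, No-gaps delocalization for general random matrices, *Geom. Funct. Anal.*, **26** (2016) 1716–1776.

[23] M. Schafgans, V. Zinde-Walsh, Multivariate kernel regression in vector and product metric spaces, arXiv:2601.03750 (2026).

[24] Q.-M. Shao, An explicit Berry–Esseen bound for Student's t-statistic via Stein's method, in *Stein's Method and Applications*, Singapore Univ. Press, 2005, 143–155.

[25] Z. Zhou, Z. Lin, Asymptotic normality of locally modelled regression estimator for functional data, *J. Nonparametr. Stat.*, **28** (2016) 116–131.
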